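# Spectral Threshold for One-Pass Principal Component Analysis in Adversarial Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming principal component analysis (PCA) asks for the leading eigenvector of a covariance matrix after one pass over the data, with memory nearly linear in the dimension $d$. For arbitrary data, the difficulty is governed by the spectral ratio $R=\lambda_1/\lambda_2$. Price and Xun asked how large $R$ must be. A ratio of order $\log^2 d$ is known to suffice, while known lower bounds do not exclude constant correlation at a constant ratio. We show that the threshold is $(\log d)^{1\pm o(1)}$ for streams of polynomial length and precision. Above it, we give an algorithm with $d\,\mathrm{polylog}(d)$ bits and squared sine error $(\log d)^{1+o(1)}/R^2$, improving the previous $O(\log d/R)$. Conversely, every algorithm with $d^{2-\varepsilon}$ bits needs $R=\Omega(\log d/\log\log d)$ to obtain constant correlation, and its worst-case error is $\Omega(\log d/(R^2\log\log d))$. Both the threshold and the optimal error are thus determined up to a factor $(\log d)^{o(1)}$.

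## 1 Introduction

PCA is often applied to data that can be read only once, in a dimension too large for the covariance matrix to be stored. The standard method is Oja's rule [Oja, 1982], which multiplies a single vector by $I+\eta x_tx_t^\top$ at each step. Its behavior on independent samples is well understood [Jain et al., 2016; Allen-Zhu and Li, 2017].

Less is known when the rows and their order are arbitrary. Price and Xun [2024] asked which spectral ratio makes this problem solvable in $\widetilde O(d)$ space. They showed that a variant of Oja's rule has squared sine error $O(\log d/R)$, up to an inverse-polynomial term, once $R\gtrsim\log n\log d$, where $n$ is the number of rows. Kacham and Woodruff [2024] replaced this condition by $R\gtrsim\log^2d$. They also found a stream with ratio of order $\log d/\log\log d$ on which that algorithm fails at every fixed step size. For general algorithms, Price and Xun proved that error $c/R^2$ requires $d^2/\mathrm{poly}(R)$ bits.

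Two gaps remain. The ratio needed for constant correlation could be anywhere between a constant and $\log^2d$. The optimal error could decay like $1/R$ or like $1/R^2$.

In this paper, we close both gaps up to a factor $(\log d)^{o(1)}$. For near-linear memory and polynomial length and precision, the comparison with the best results known to us is as follows.

| | Previous | This paper |
|---|---|---|
| Sufficient ratio | $O(\log^2 d)$ | $(\log d)^{1+o(1)}$ |
| Necessary ratio, all algorithms | $\Omega(1)$ | $\Omega(\log d/\log\log d)$ |
| Attainable error | $O(\log d/R)$ | $(\log d)^{1+o(1)}/R^2$ |
| Unavoidable error | $\Omega(1/R^2)$ | $\Omega(\log d/(R^2\log\log d))$ |

The algorithm has two phases. In the "amplification" phase, repeated multiplication by blocks of the stream raises a random start to constant correlation. In the "refinement" phase, the resulting vector is multiplied once by the rest of the stream.

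The main difficulty is that the algorithm does not know which parts of the stream carry the signal. A one-pass multiplicative method naturally applies the lower triangular part of the Gram matrix, and triangular truncation can increase the operator norm by a factor $\log n$ [Kwapień and Pełczyński, 1970]. We avoid this loss by inserting random signs that are constant on dyadic blocks. This allows the truncation to be estimated in Schatten norms, where its norm does not depend on $n$.

Our contributions are:

- A near-linear-memory algorithm that improves both the sufficient spectral ratio and the error, without knowing the spectrum.
- A lower bound of $d^2R^{-O(R)}$ bits for constant correlation, and a nearly matching lower bound on the error, both for all one-pass algorithms.

## 2 Related Works

**Streaming PCA.** Block power iteration [Mitliagkas et al., 2013] and Oja's rule need little memory on stochastic data. Frequent Directions [Liberty, 2013] handles arbitrary data, with an error governed by the Frobenius norm. Kacham and Woodruff [2024] handle a constant ratio when the order is random and few rows are heavy. From Price and Xun [2024] we take two ideas: large growth certifies correlation with the leading eigenvector, and a very large row is itself a good estimate. Our layer-by-layer compression is similar to the recursive sketches of Ahle et al. [2020].

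**Online PCA.** Adversarial PCA has also been studied through regret [Warmuth and Kuzmin, 2008; Garber, 2023]. Recent preprints show that Oja's rule with a fixed step size can have linear regret [arXiv:2612.14446], and that nearly optimal regret is possible in linear memory [arXiv:2612.21107]. Low regret does not identify the leading eigenvector, since the learner may earn its gain with a moving vector. Our lower bound shows that identification is harder.

**Lower Bounds.** Dagan et al. [2019] prove quadratic memory bounds for linear prediction. Simchowitz et al. [2018] prove query lower bounds for PCA by showing that information about a planted vector grows at most geometrically. We establish a recursion of this kind for memory states, using transportation inequalities.

## 3 Set up

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the Schatten $p$-norm. The letters $c,C,C_1,\dots$ denote absolute constants. For $x>0$, let $\langle x\rangle$ be the largest integer power of $4$ not exceeding $x$.

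A *level-$h$ block* is an integer interval $((i-1)2^h,i2^h]$. Let $J_h(t)$ be the level-$h$ block containing $t$, and let $t^{(h)}=2^h\lfloor(t-1)/2^h\rfloor$ be the last index before it. Two blocks are either nested or disjoint.

For an $n\times n$ matrix $H$:

- $\mathcal E_h(H)$ keeps the entries $(t,t')$ with $J_h(t)=J_h(t')$ and sets the others to zero.
- $\mathcal T_h(H)$ keeps the entries with $t'\le t^{(h)}$ and sets the others to zero.

Finally, $P_t$ is the projection onto the first $t$ coordinates.

### 3.2 Streaming Model

The rows $x_1,\dots,x_n\in\mathbb R^d$ of a nonzero matrix $X$ arrive one at a time. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $X^\top X$, let $v$ be a leading unit eigenvector, and let $R=\lambda_1/\lambda_2$.

An *$S$-bit algorithm* retains at most $S$ bits between rows and outputs a direction $\hat v$ at the end. Its error is $\sin^2\angle(\hat v,v)$. In the lower bound, its computation and random bits are unrestricted.

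### 3.3 Data Assumptions

**Assumption 3.1.** The stream is fixed independently of the algorithm's random bits. Its entries are integers. A number $N$ is given that bounds $n$, $d$ and the absolute values of the entries.

No condition is placed on the distribution or order of the rows.

### 3.4 Algorithm

Let $D$ be the least power of two with $D\ge\max\{\log_2N,D_0\}$, where $D_0$ is a large absolute constant. Set $L=\log_2D$ and $w=D^4$. For $0\le s\le L$ and levels $h,h'\in\{0,\dots,D\}$, define
$$
q_s=2^s,\qquad k_s=\frac{LD}{q_s},\qquad \rho_s=2^{-D/q_s},\qquad \pi(h',h)=\Big\langle\frac1{1+|h-h'|}\Big\rangle .
$$

A *sign matrix* $\Gamma$ has $w$ columns and independent uniform entries $\pm w^{-1/2}$, so that $\mathbb E\Gamma\Gamma^\top=I$. Sign matrices with different subscripts, or in different stages, are independent.

Stages $s=1,\dots,L$ run concurrently. A stage receives *seeds* $(t_i,Z_i)$, where $Z_i$ is a matrix with $d$ rows delivered at time $t_i$. Stage 1 receives only $(0,I_d)$. Each later stage receives the seeds emitted by its predecessor.

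Stage $s$ maintains $Z(t)=\sum_{t_i\le t}Z_i\Gamma_i$. For each layer $1\le j\le k_s$ and level $h$, it computes the row vectors
$$
\begin{aligned}
a_{1,h}(t)&=x_t^\top Z(t-1)\,\Gamma_{1,h,J_h(t)},\\
a_{j,h}(t)&=\sum_{h'=0}^D\sqrt{\pi(h',h)}\;x_t^\top Y_{j-1,h'}\big(t^{(h\wedge h')}\big)\,\Gamma_{j,h',h,J_h(t)}\qquad(j\ge2),
\end{aligned}\tag{1}
$$
and the running sums
$$
Y_{j,h}(t)=\sum_{t'\le t}x_{t'}a_{j,h}(t'),\qquad \alpha_{j,h}(t)=\sum_{t'\le t}\|a_{j,h}(t')\|^2. \tag{2}
$$

A vector represented as $y=X^\top a$ has *score* $\|y\|^2/\|a\|^2$, taken to be zero if $a=0$. The row $x_t$ has score $\|x_t\|^2$. Each column of $Y_{j,h}(t)$ is represented by (2), and its score is maintained with one extra counter.

> **Algorithm 1 (Amplify and refine).** For $t=1,\dots,n$:
>
> 1. Update (1) and (2) in every stage.
> 2. In each stage $s<L$ and for each $(j,h)$, let $\alpha^{\rm old}$ be the value of $\alpha_{j,h}$ at its last emission, initially zero. If $\alpha_{j,h}(t)>(1+\rho_s/D^2)\alpha^{\rm old}$, emit the seed $\big(t,\ Y_{j,h}(t)/\sqrt{\langle\alpha_{j,h}(t)\rangle}\big)$.
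> 3. The *candidates* are $x_t$ and the columns of all $Y_{j,h}(t)$ in stage $L$. Let $z$ be a candidate of largest score. If this score exceeds twice the candidate score at the last launch (initially zero), *launch* an accumulator for $\sum_{t'\ge t}x_{t'}(x_{t'}^\top z)$ and for its denominator $\sum_{t'\ge t}(x_{t'}^\top z)^2$.
>
> Output the direction $\hat v$ and the score $\hat\lambda$ of an accumulator with the largest final score.

## 4 Recovery Analysis

**Theorem 4.1.** Under Assumption 3.1, Algorithm 1 uses $d\,\mathrm{polylog}(N)$ bits. There is
$$
m=\log N\cdot\exp\!\big(O(\sqrt{\log\log N}\,\log\log\log N)\big)=(\log N)^{1+o(1)}
$$
such that, for every stream, with probability at least $1-1/N$,
$$
\lambda_1-m\lambda_2\le\hat\lambda\le\lambda_1,\qquad\text{and}\qquad \sin^2\angle(\hat v,v)\le\frac{4m}{R^2}\quad\text{if }R\ge2m .
$$

The next theorem applies to every algorithm. We normalize $\hat v$ to unit length.

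**Theorem 4.2.** There is an absolute constant $r_0$ with the following property. Let $r\ge r_0$ be an integer and let $d\le S\le d^2r^{-7r}$. For each statement below, there is a distribution over streams with $N=d^4$ under which every $S$-bit algorithm satisfies the statement with probability at least $0.9$.

(a) $R\ge r/40$ and $|\hat v^\top v|\le50/r$.

(b) For a prescribed $R_0\in[r,d]$: $R\ge R_0$ and $\sin^2\angle(\hat v,v)\ge10^{-6}r/R_0^2$.

Taking $r=\lfloor\varepsilon\ln d/(7\ln\ln d)\rfloor$, so that $r^{7r}\le d^\varepsilon$, gives the following consequence.

**Corollary 4.3.** Fix $\varepsilon\in(0,1)$ and let $d^4\le N\le d^{O(1)}$. Consider any memory budget between that of Algorithm 1 and $d^{2-\varepsilon}$ bits, and require success probability $2/3$ on every stream.

1. The least spectral ratio that guarantees a given constant correlation in $(0,1)$ lies between $c\varepsilon\log d/\log\log d$ and $(\log d)^{1+o(1)}$.
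2. For $2m\le R_0\le d$, the optimal error over streams with $R\ge R_0$ is $(\log d)^{1\pm o(1)}/R_0^2$.

**Remark 4.4.** The transition is abrupt. At ratio $(\log d)^{0.99}$, constant correlation requires $d^{2-o(1)}$ bits. At ratio $(\log d)^{1.01}$, $\widetilde O(d)$ bits give vanishing error.

## 5 Proof Sketch of Theorem 4.1

Normalize $\lambda_2=1$, and call $\sum_{t\in I}(x_t^\top v)^2$ the *mass* of an interval $I$. The whole stream has mass $R$.

### 5.1 Phase I: Amplification

Expanding (1) gives a randomly signed sum of products of interval covariance matrices. A product of $k$ such matrices, each of mass at least $K$, amplifies energy near $v$ by roughly $K^{2k}$. Wherever the signal lies, the weights $\pi$ give enough weight to products of this kind (Lemma A.4).

Let $B$ be the covariance of a layer's coefficients, and let $b=Xv$. As long as $b^\top Bb$ is at most a constant times $\|B\|_p$, the growth per layer is of order $q^2+K$, up to factors $(\log N)^{o(1)}$. Here $1/p+1/q=1$ (Lemma A.5). This is less than $K^2$ when $K$ is somewhat larger than $q$, so some layer must become aligned with $b$.

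Passing from $\|B\|_p$ to the observable quantity $\operatorname{tr}B$ loses a factor $n^{1/q}$. Successive stages remove this loss by doubling $q$. Each stage needs twice the mass per layer and half as many layers as its predecessor, so each needs mass $(\log N)^{1+o(1)}$. The last stage produces a vector with constant correlation (Lemma A.6).

### 5.2 Phase II: Refinement

Multiplication by the remaining rows gives a coefficient vector within $\sqrt m$ of $b$, whose norm is $\sqrt R$. The squared sine error of the coefficients is therefore at most $m/R$. Applying $X^\top$ reduces it by another factor of order $R$.

## 6 Conclusions

We determined the spectral threshold and the optimal error of one-pass adversarial PCA up to a factor $(\log d)^{o(1)}$, for streams of polynomial length and precision. That factor remains open. The polylogarithmic overhead of Algorithm 1 is large, and we have not optimized it.

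## A Proofs of Main Results

The analysis uses the parameters
$$
\tau=\lceil\sqrt L\rceil,\qquad \psi=8(\tau+1)2^\tau,\qquad \chi=4\big(64(\tau+1)\big)^\tau,\qquad \varphi=C_*L^2\psi\chi,
$$
$$
K_s=q_s\varphi,\qquad m_0=4\psi\varphi L^2D,\qquad m=(\sqrt{m_0}+1)^2 .
$$
The absolute constant $C_*\ge1$ is chosen in Lemma A.6. Since $m=D\exp(O(\sqrt L\log L))$, we may then choose $D_0$ so that $m\le D^2$. For $1\le s\le L$ we have
$$
k_s\ge2,\qquad D\le2^{k_s},\qquad 1/\rho_{s-1}\le2^{k_s}. \tag{3}
$$

### A.1 Memory and High-Probability Guarantees

**Lemma A.1.** Algorithm 1 runs in exact arithmetic with $d\,D^{O(1)}$ bits. Stage $s$ emits at most $CD^8/\rho_s$ seeds.

*Proof.* Every emitted seed has squared Frobenius norm at most $4\lambda_1\le4N^4$, and a stage emits at most $nD^3$ seeds. Each layer increases magnitudes by a factor at most $2^{O(D)}$. All quantities in a stage therefore have magnitude at most $2^{O(LD^2)}$.

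The factors $w^{-1/2}$, $\sqrt\pi$ and $\langle\alpha\rangle^{-1/2}$ are powers of two. So all entries are dyadic rationals, and each stage multiplies their common denominator by at most $2^{O(LD^2)}$. Every stored number consequently has $O(L^2D^2)=O(D^3)$ bits.

In particular, nonzero values of $\alpha_{j,h}$ lie between $2^{-CD^3}$ and $2^{CD^3}$. Each of the at most $D^3$ pairs $(j,h)$ thus emits at most $CD^5/\rho_s$ seeds.

To evaluate (1), it suffices to store $Z(t)$, the current sign matrices, and each $Y_{j,h}$ together with its value at the last boundary of each level. Candidate scores at launches lie in $[1,N^4]$ and more than double each time, so there are $O(D)$ accumulators. Scores are compared by cross-multiplication. ∎

Fix a stage and condition on the randomness of all earlier stages. Its seeds are then deterministic. Let $A_{j,h}$ be the $n\times w$ matrix with rows $a_{j,h}(t)$, and define
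$$
B_{j,h}=\mathbb E A_{j,h}A_{j,h}^\top,\qquad B_{j,h}(t)=P_tB_{j,h}P_t .
$$
Then $Y_{j,h}(t)=X^\top P_tA_{j,h}$ and $\mathbb E\alpha_{j,h}(t)=\operatorname{tr}B_{j,h}(t)$. Independence of the signs gives $B_{j,h}=\mathcal E_h(B_{j,h})$ and, for $j\ge2$,
$$
B_{j,h}=\sum_{h'}\pi(h',h)\,\mathcal E_h\Big(\mathcal T_{h\wedge h'}(XX^\top)\,B_{j-1,h'}\,\mathcal T_{h\wedge h'}(XX^\top)^\top\Big). \tag{4}
$$

**Lemma A.2.** For fixed $j,h$ and $W\succeq0$, the quantity $\Phi=\operatorname{tr}(A_{j,h}^\top WA_{j,h})$ lies in $[\frac12\mathbb E\Phi,2\mathbb E\Phi]$ with probability at least $1-2^{-3D}$.

*Proof.* Regard the sign matrices applied to the seeds as layer $0$, whose coefficient matrix has rows $x_t^\top Z(t-1)$. Let $\Phi_i$ be the conditional expectation of $\Phi$ given layers $0,\dots,i$, and let $\Phi_{-1}=\mathbb E\Phi$.

By backward induction using $\mathbb E\Gamma\Gamma^\top=I$, each $\Phi_i$ is a sum of terms $\operatorname{tr}(A^\top W'A)$, where $A$ is a layer-$i$ coefficient matrix and $W'\succeq0$ is deterministic. Given the earlier layers, each column of $A$ is the same linear function of the corresponding columns of the layer-$i$ sign matrices. Hence $\Phi_i$ is an average of $w$ independent copies of a positive semidefinite quadratic form in Rademacher variables, with mean $\Phi_{i-1}$.

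By Fact C.1(ii), $|\Phi_i-\Phi_{i-1}|\le\Phi_{i-1}/(2k_s+2)$ except with probability $2\exp(-cw/k_s^2)$. Multiply these at most $k_s+1$ estimates, and use $w/k_s^2\ge D^2/L^2$. ∎

### A.2 Proof of Phase I

If $\lambda_2=0$, the accumulator launched at the first nonzero row has direction $v$ and final score $\lambda_1$, and Theorem 4.1 holds. Otherwise, for the analysis, we measure rows in units of $\sqrt{\lambda_2}$. This rescales each layer by a constant and changes no test. Each emitted seed still has the form $Y/\sqrt{\alpha'}$ with $\alpha/4<\alpha'\le\alpha$.

From now on $\lambda_2=1$. Put
$$
b=Xv,\qquad \Sigma_I=\sum_{t\in I}x_tx_t^\top,\qquad \mu(I)=\sum_{t\in I}b_t^2,\qquad \mu(t)=\mu([1,t]),
$$
$$
\mathcal K=\{v+u:\ u\perp v,\ \|u\|\le1\}.
$$
Since $\|X(I-vv^\top)\|=1$, we have
$$
XX^\top=bb^\top+G\ \text{ with }\|G\|=1,\qquad \|P_tX\|^2\le\mu(t)+1,\qquad \|Xe-b\|\le1\ \text{ for }e\in\mathcal K. \tag{5}
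$$

Call a row *heavy* if $b_t^2\ge4$. Cut the stream greedily into consecutive *pieces*. For $s=1,\dots,L$ in turn, assign $\psi k_s+1$ pieces to stage $s$, closing each as soon as its mass reaches $K_s$. Let $T_s$ be the end of the last piece of stage $s$, and let $T_0=0$.

In this subsection we assume that all pieces are completed before any heavy row appears. Each piece of stage $s$ then has mass less than $2K_s$, so
$$
\mu(T_L)\le\sum_{s=1}^L4\psi k_sK_s=m_0. \tag{6}
$$
The pieces depend only on the stream and are used only in the analysis.

#### A.2.1 Part I: Lower bound on the growth

**Lemma A.3.** If $e\in\mathcal K$ and $\mu(I)\ge9$, then $\Sigma_Ie=\beta e'$ with $e'\in\mathcal K$ and $\beta\ge\frac23\mu(I)$.

*Proof.* Write $\mu=\mu(I)$. By (5), $v^\top\Sigma_Ie\ge\mu-\sqrt\mu\ge\frac23\mu$. The component of $\Sigma_Ie$ orthogonal to $v$ has norm at most $\sqrt\mu+1\le\frac23\mu$. ∎

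**Lemma A.4.** Fix a stage $s$, and write $k=k_s$ and $K=K_s$. For every $t_0\le T_{s-1}$, there is a matrix $\Omega_{s,t_0}$ with the following properties.

1. It depends only on the stream and is a convex combination of matrices $ee^\top$ with $e\in\mathcal K$.
2. If stage $s$ receives a seed $(t_0,Z_0)$, then
$$
\sum_hb^\top B_{k,h}(T_s)b\ \ge\ \Big(\frac{4K^2}{9\chi}\Big)^k\operatorname{tr}\big(Z_0^\top\Omega_{s,t_0}Z_0\big).
$$

*Proof.* **Expansion.** For a word $\mathbf h=(h_1,\dots,h_k)$, let $\pi(\mathbf h)=\prod_{j\ge2}\pi(h_{j-1},h_j)$. Expand (1) over seeds, words, and blocks $J_j$ of level $h_j$. The products of sign matrices in distinct terms are uncorrelated, as one sees by taking expectations from the last layer backward.

The left side of the claim equals $\sum_h\mathbb E\|v^\top Y_{k,h}(T_s)\|^2$, and is therefore a sum of nonnegative terms. Those belonging to the given seed are
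$$
\pi(\mathbf h)\|v^\top MZ_0\|^2,\qquad M=\sum x_{t_k}x_{t_k}^\top\cdots x_{t_1}x_{t_1}^\top,
$$
where the sum defining $M$ ranges over
$$
t_j\in J_j,\qquad t_0<t_1,\qquad t_k\le T_s,\qquad t_j\le t_{j+1}^{(h_j\wedge h_{j+1})}. \tag{7}
$$

**Choice of words.** Let $Q_1,\dots,Q_{\psi k+1}$ be the pieces of stage $s$. Let $\ell_i$ be the largest $h$ such that $Q_i$ contains a multiple of $2^h$. Between two odd multiples of $2^h$ there is an even multiple, so $\ell_i\ne\ell_{i+1}$. Set
$$
\delta_i=|\ell_{i+1}-\ell_i|\in[1,D],\qquad H_i=\{h:\ \ell_i\wedge\ell_{i+1}<h\le\ell_i\vee\ell_{i+1}\},
$$
so that $|H_i|=\delta_i$. Give step $i$ the sign of $\ell_{i+1}-\ell_i$, and take $i_1<\dots<i_k$ and $\Delta_j$ from Lemma C.3.

For $h\in H_{i_{j-1}}$ and $h'\in H_{i_j}$, we have $1+|h-h'|\le\Delta_j$. The words in $\mathcal H=H_{i_1}\times\dots\times H_{i_k}$ therefore satisfy
$$
\sum_{\mathbf h\in\mathcal H}\pi(\mathbf h)\ge\prod_{j=2}^k\frac{\delta_{i_j}}{4\Delta_j}\ge\chi^{-k}. \tag{8}
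$$

**Choice of blocks.** Fix $\mathbf h\in\mathcal H$.

*Case I: the selected steps increase.* The piece $Q_{i_j}$ contains no multiple of $2^{h_j}$, whereas $Q_{i_j+1}$ contains one. So $Q_{i_j}$ lies in a level-$h_j$ block $J_j$ that ends in $Q_{i_j+1}$, and hence before $Q_{i_{j+1}}$. It follows that $J_j$ either precedes $J_{j+1}$ or is strictly contained in it. In both situations, the last condition of (7) says exactly that $t_{j+1}$ comes after $J_j$.

*Case II: the selected steps decrease.* The piece $Q_{i_j+1}$ lies in a level-$h_j$ block $J_j$ that starts immediately after an index of $Q_{i_j}$. So $J_{j+1}$ starts after $Q_{i_j+1}$. It follows that $J_{j+1}$ either follows $J_j$ or is strictly contained in it. In both situations, the last condition of (7) says exactly that $t_j$ comes before $J_{j+1}$.

In either case, (7) describes a product of intervals $I_1\times\dots\times I_k$, each containing a whole piece of stage $s$. By Lemma A.3,
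$$
M^\top v=\Sigma_{I_1}\cdots\Sigma_{I_k}v=\beta e_{\mathbf h},\qquad e_{\mathbf h}\in\mathcal K,\quad \beta\ge(2K/3)^k .
$$
Let $\Omega_{s,t_0}$ be the average of $e_{\mathbf h}e_{\mathbf h}^\top$ over $\mathcal H$, with weights proportional to $\pi(\mathbf h)$. Keeping only the selected terms and using (8) proves the claim. ∎

#### A.2.2 Part II: Upper bound on the growth without alignment

In stage $s$, put $q=q_s$, $p=q/(q-1)$ and $k=k_s$. Call a triple $(j,h,t)$ with $t\le T_s$ *aligned* if
$$
b^\top B_{j,h}(t)b>64\,\|B_{j,h}(t)\|_p .
$$

**Lemma A.5.** If stage $s$ has no aligned triple, then
$$
\sum_hb^\top B_{k,h}(T_s)b\le\big(C_2L^2\psi\varphi q^2\big)^k,
$$
where $C_2$ does not depend on $C_*$.

*Proof.* Let $f_j(t)=\sum_h\|B_{j,h}(t)\|_p$ for $t\le T_s$.

By (5) and (6), a seed emitted by time $T_s$ has squared Frobenius norm at most $4m$. The initial seed has squared Frobenius norm $d\le1/\rho_0$. Lemma A.1 and (3) give
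$$
f_1(t)\le(D+1)\,m\sum_{t_i<t}\|Z_i\|_F^2\le\frac{D^{14}}{\rho_{s-1}}\le2^{15k}. \tag{9}
$$

In (4), write $\mathcal T_{h\wedge h'}(XX^\top)=U+V$, where $U=\mathcal T_{h\wedge h'}(G)$ and $V=\mathcal T_{h\wedge h'}(bb^\top)$. For $B=B_{j-1,h'}$,
$$
(U+V)B(U+V)^\top\preceq2UBU^\top+2VBV^\top .
$$
Since $P_tU=P_tUP_t$, Lemma C.2 gives
$$
\|P_t\mathcal E_h(UBU^\top)P_t\|_p\le C_1q^2\|B(t)\|_p .
$$
For the other term, bound the Schatten norm by the trace. Absence of alignment and monotonicity of $\|B(t)\|_p$ in $t$ give
$$
\|P_t\mathcal E_h(VBV^\top)P_t\|_p\le\sum_{u\le t}b_u^2\,b^\top B\big(u^{(h\wedge h')}\big)b\le64\sum_{u\le t}b_u^2\|B(u-1)\|_p .
$$
As $\sum_h\pi(h',h)\le4L$, we obtain
$$
f_j(t)\le8L\Big(C_1q^2f_{j-1}(t)+64\sum_{u\le t}b_u^2f_{j-1}(u-1)\Big). \tag{10}
$$

For any $\gamma>0$, comparison with an integral gives $\sum_{u\le t}b_u^2e^{\gamma\mu(u-1)}\le e^{\gamma\mu(t)}/\gamma$. Induction from (9) and (10) then yields
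$$
f_j(t)\le2^{15k}\big(8L(C_1q^2+64/\gamma)\big)^{j-1}e^{\gamma\mu(t)} .
$$
Choose $\gamma=k/m_0$. Then $1/\gamma=4\psi\varphi Lq$ and $e^{\gamma\mu(T_s)}\le e^k$. The quantity in the statement is at most $64f_k(T_s)$, which completes the proof. ∎

#### A.2.3 Part III: Passing between stages

Call a seed $(t_0,Z_0)$ *good for stage $s$* if $t_0\le T_{s-1}$ and $\operatorname{tr}(Z_0^\top\Omega_{s,t_0}Z_0)\ge\rho_{s-1}$.

**Lemma A.6.** With probability at least $1-2^{-D}$, some candidate at a time $t\le T_L$ has score at least $8$.

*Proof.* The initial seed is good for stage 1, because $\operatorname{tr}\Omega_{1,0}\ge1$.

Suppose stage $s$ receives a good seed, and condition on the earlier stages. Lemma A.4 and (3) give
$$
\sum_hb^\top B_{k,h}(T_s)b\ge\Big(\frac{2q^2\varphi^2}{9\chi}\Big)^k=\Big(\frac{2C_*}{9}L^2\psi\varphi q^2\Big)^k .
$$
Choose $C_*>9C_2/2$. By Lemma A.5, an aligned triple $(j,h,t)$ exists. Fix one, and note that it does not depend on the signs of stage $s$. We drop the subscripts $j,h$.

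Hölder's inequality gives $\operatorname{tr}B(t)\le n^{1/q}\|B(t)\|_p\le\|B(t)\|_p/\rho_s$. For every $e\in\mathcal K$, alignment and (5) imply
$$
\|B(t)^{1/2}Xe\|^2\ge(8-1)^2\|B(t)\|_p\ge49\rho_s\operatorname{tr}B(t)>0 .
$$

Suppose first that $s<L$. Apply Lemma A.2 to $W=P_t$, and to $W=P_tX\Omega_{s+1,t_0}X^\top P_t$ for every $t_0\le T_s$. Except with probability $(n+2)2^{-3D}$, we have $\alpha(t)>0$ and
$$
\|\Omega_{s+1,t_0}^{1/2}Y(t)\|_F^2\ge9\rho_s\alpha(t)\qquad\text{for all }t_0\le T_s .
$$
Now let $t_0\le t$ be the last emission time of $(j,h)$. The emission rule gives $\alpha(t)-\alpha(t_0)\le\rho_s\alpha(t)/D^2$. Since $\|P_tXe\|^2\le m\le D^2$ for $e\in\mathcal K$,
$$
\|\Omega_{s+1,t_0}^{1/2}(Y(t)-Y(t_0))\|_F^2\le m\big(\alpha(t)-\alpha(t_0)\big)\le\rho_s\alpha(t).
$$
By the triangle inequality, $\|\Omega_{s+1,t_0}^{1/2}Y(t_0)\|_F^2\ge4\rho_s\alpha(t_0)$. The seed emitted at time $t_0$ is therefore good for stage $s+1$.

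If $s=L$, then $\rho_s=1/2$, so $b^\top B(t)b>32\operatorname{tr}B(t)$. Two applications of Lemma A.2 give $\|v^\top Y(t)\|^2\ge8\alpha(t)>0$. Some column of $Y(t)$ then has score at least $8$.

The total failure probability is at most $L(n+2)2^{-3D}\le2^{-D}$. ∎

### A.3 Proof of Phase II

**Lemma A.7.** Suppose $\lambda_1>m$, and a candidate of score at least $4$ appears at a time $t$ with $\mu(t-1)\le m_0$. Then $\hat\lambda\ge\lambda_1-m$.

*Proof.* By the launch rule, some vector $z$ of score at least $2$ is launched at a time $t_0\le t$. Write $z=X^\top a$. Its component orthogonal to $v$ has squared norm at most $\|a\|^2\le\|z\|^2/2$. Rescaling $z$ does not change the final score of its accumulator, so we may assume $z\in\mathcal K$.

That accumulator has coefficient vector $a'=(I-P_{t_0-1})Xz$. By (5), $\|a'-b\|\le\sqrt{m_0}+1=\sqrt m<\|b\|$. Hence $a'\ne0$, and
$$
\frac{\|X^\top a'\|^2}{\|a'\|^2}\ge\frac{(b^\top a')^2}{\|a'\|^2}=\|b\|^2-\operatorname{dist}(b,\mathbb Ra')^2\ge\lambda_1-m .\qquad∎
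$$

### A.4 Proof of Theorem 4.1

Lemma A.1 gives the memory bound. Every score lies in $[0,\lambda_1]$, so we may assume $\lambda_1>m$.

Run the greedy construction of pieces until it finishes or meets a heavy row. The stream cannot end first, since its mass exceeds $m_0$. If the construction meets a heavy row $x_t$, then $\mu(t-1)\le m_0$ and $x_t$ has score at least $4$. If it finishes, Lemma A.6 applies. In either case, Lemma A.7 gives $\hat\lambda\ge\lambda_1-m$ with probability at least $1-2^{-D}\ge1-1/N$.

Write the output as $X^\top a$ with $\|a\|=1$, and let $a_\perp$ be the component of $a$ orthogonal to $b$. We have $X^\top b=\lambda_1v$, $X^\top a_\perp\perp v$, and $\|X^\top a_\perp\|\le\|a_\perp\|$. Thus $\hat\lambda\le R-(R-1)\|a_\perp\|^2$. For $R\ge2m$,
$$
\sin^2\angle(\hat v,v)\le\frac{\|a_\perp\|^2}{\hat\lambda}\le\frac{m}{(R-1)(R-m)}\le\frac{4m}{R^2}.\qquad∎
$$

## B Proofs of Lower Bound

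The hypothesis of Theorem 4.2 implies $d\ge r^{7r}$. It suffices to treat deterministic algorithms, since the bounds will hold for every value of the random bits. Mutual information is measured in nats.

### B.1 The Hard Distribution

Let $\nu=\lfloor d/r\rfloor$ and $\eta=r^{-2}$. Draw the following independently:

- standard Gaussian vectors $g_1,\xi_1,\dots,\xi_r,z\in\mathbb R^d$;
- uniform unit vectors $a_1,\dots,a_r\in\mathbb R^\nu$;
- standard Gaussian matrices $W_1,\dots,W_r\in\mathbb R^{\nu\times d}$.

Define
$$
g_{j+1}=\sqrt{1-\eta^2}\,g_j+\eta\xi_j,\qquad X_j=a_jg_j^\top+(I-a_ja_j^\top)W_j,\qquad g=g_{r+1}.
$$
Given $a_j$, the matrix $X_j$ is standard Gaussian. So $X_j$ is independent of $a_j$, and $g_j=X_j^\top a_j$.

For part (a), the stream consists of the rows of $X_1,\dots,X_r$. For part (b), append the row $\sqrt{50R_0}\,u$, where
$$
u=\sqrt{1-1/r}\,g+z/\sqrt r,\qquad \omega=g/\sqrt r-\sqrt{1-1/r}\,z .
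$$
The vectors $u$ and $\omega$ are independent standard Gaussians, and $g=\sqrt{1-1/r}\,u+\omega/\sqrt r$.

To obtain an integer stream, multiply each entry by $d^2$, round it, and clip it to $[-d^4,d^4]$. Below we divide the resulting stream by $d^2$ again.

### B.2 Growth of Information

Let $M_j$ be the memory state after batch $j$, and put $\kappa_j=I(g_j;M_{j-1})$. Then $\kappa_1=0$.

**Lemma B.1.** We have $\kappa_{j+1}\le Cr^5(\kappa_j+S/d)$. Consequently, $\kappa:=I(g;M_r)\le dr^{-r}$.

*Proof.* **Step I: decoupling $a_j$.** Given $g_j$, the pair $(a_j,X_j)$ is independent of $M_{j-1}$. Since $a_j$ and $X_j$ are independent,
$$
I(a_j;X_j,M_{j-1})=I(a_j;M_{j-1}\mid X_j)\le I(a_j,X_j;M_{j-1})\le\kappa_j .
$$
By Fact C.1(iii), there is a uniform unit vector $a'$, independent of $(X_j,M_{j-1})$, with $\mathbb E\|a_j-a'\|^2\le2\kappa_j/(\nu-2)$. The vector $g'=X_j^\top a'$ is standard Gaussian. By Fact C.1(iv),
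$$
\mathbb E\|g_j-g'\|^2\le9d\,\mathbb E\|a_j-a'\|^2+4\,\mathbb E\big[\|X_j\|^2\mathbf 1_{\|X_j\|>3\sqrt d}\big]\le C(r\kappa_j+1).
$$

**Step II: the new state reveals little about $g'$.** For an orthonormal basis $o_1,\dots,o_\nu$ of $\mathbb R^\nu$, the vectors $X_j^\top o_i$ are independent. Hence
$$
\sum_{i=1}^\nu I(X_j^\top o_i;M_j)\le I(X_j;M_j)\le S .
$$
Average over a uniformly random basis. Since $M_j$ is a function of $(X_j,M_{j-1})$, the vector $a'$ is independent of $(X_j,M_j)$, and
$$
I(g';M_j)\le I(g';M_j\mid a')\le S/\nu .
$$
By Fact C.1(iii), there is a standard Gaussian $g''$, independent of $M_j$, with $\mathbb E\|g'-g''\|^2\le2S/\nu$. As $S\ge d$,
$$
\mathbb E\|g_j-g''\|^2\le Cr(\kappa_j+S/d).
$$

**Step III: returning to information.** The couplings can be constructed independently of $\xi_j$. Given $M_j$, the vector $\sqrt{1-\eta^2}\,g''+\eta\xi_j$ is standard Gaussian, which is also the unconditional law of $g_{j+1}$. Joint convexity of relative entropy, applied to Gaussians with covariance $\eta^2I$, gives
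$$
\kappa_{j+1}\le\frac{\mathbb E\|g_j-g''\|^2}{2\eta^2}\le Cr^5(\kappa_j+S/d).
$$
Iterating, $\kappa\le r(Cr^5)^rS/d\le r^{6r}S/d\le dr^{-r}$ when $r_0$ is large. ∎

### B.3 Proof of Theorem 4.2

Let $\omega_\perp$ be the component of $\omega$ orthogonal to $u$. With probability at least $0.99$, all of the following hold:

- each of $g_j,\xi_j,u,\omega$ has norm in $[0.9\sqrt d,1.1\sqrt d]$;
- $\|\omega_\perp\|\ge0.8\sqrt d$;
- the matrix obtained by stacking the $W_j$ has norm at most $3\sqrt d$.

On this event, $\|g_j-g\|\le3r\eta\sqrt d$, so $\|g_jg_j^\top-gg^\top\|\le7d/r$. Also,
$$
X_j^\top X_j=g_jg_j^\top+W_j^\top(I-a_ja_j^\top)W_j .
$$
In either construction the data matrix has norm at most $8d$, so no entry is clipped. Rounding changes the data matrix by at most $1/d$ in norm. The covariance matrices in the two constructions are therefore
$$
\Sigma^{(a)}=rgg^\top+E,\qquad \Sigma^{(b)}=50R_0uu^\top+rgg^\top+E',\qquad \|E\|,\|E'\|\le20d .
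$$

**Part (a).** We have $\lambda_1\ge rd/2$ and $\lambda_2\le20d$, so $R\ge r/40$. The equation $\lambda_1v=r(g^\top v)g+Ev$ gives
$$
|\hat v^\top v|\le2.2\,|\hat v^\top g|/\sqrt d+40/r .
$$
By Lemmas B.1 and C.4, $\mathbb E(\hat v^\top g)^2\le4\kappa+2\le6dr^{-r}$. Markov's inequality gives $|\hat v^\top g|\le\sqrt d/r$ with probability at least $0.99$. This proves (a).

**Part (b).** We have $40R_0d\le\lambda_1\le63R_0d$. Restricting the quadratic form to $u^\perp$ gives $\lambda_2\le\|\omega\|^2+20d\le22d$. Thus $R\ge R_0$.

Let $\Pi$ be the projection onto $u^\perp$. Projecting the eigenvector equation gives
$$
\Pi v=\beta\omega_\perp+\frac{\Pi E'v}{\lambda_1},\qquad \beta=\frac{\sqrt r\,g^\top v}{\lambda_1},\qquad \frac{\|\Pi E'v\|}{\lambda_1}\le\frac1{2R_0}.
$$
In particular, $\|\Pi v\|\le0.1$ for large $r_0$. The decomposition of $g$ into $u$ and $\omega$ then gives $|g^\top v|\ge\sqrt d/2$, and hence
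$$
\|\beta\omega_\perp\|\ge\frac{\sqrt r}{160R_0}.
$$

Suppose $\sin\angle(\hat v,v)\le\sqrt r/(1000R_0)$. For a suitable sign of $v$, we have $\|\hat v-v\|\le\sqrt r/(700R_0)$. For large $r_0$,
$$
\|\Pi\hat v-\beta\omega_\perp\|\le\frac{\sqrt r}{350R_0}\le\frac12\|\beta\omega_\perp\| .
$$
The unit vector $e$ along $\Pi\hat v$ then satisfies $(e^\top\omega)^2\ge\frac34\|\omega_\perp\|^2\ge0.4d$.

However, $e$ is a function of $(M_r,u)$, defined arbitrarily when $\Pi\hat v=0$. Moreover,
$$
I(\omega;M_r,u)=I(\omega;M_r\mid u)\le I(g,z;M_r)=\kappa .
$$
By Lemma C.4 and Markov's inequality, $(e^\top\omega)^2\ge0.4d$ has probability at most $15r^{-r}\le0.01$. This proves (b). ∎

## C Auxiliary Lemmas

**Fact C.1.** We use the following published results.

(i) *Macaev's theorem* [Gohberg and Krein, 1970, Chapter III]. Block triangular truncation satisfies $\|\mathcal T_h(H)\|_u\le Cu\|H\|_u$ for $2\le u<\infty$, uniformly in the dimension and the blocks.

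(ii) *Hanson–Wright inequality* [Rudelson and Vershynin, 2013]. Let $Q\succeq0$, and let $\epsilon_1,\dots,\epsilon_w$ be independent Rademacher vectors. For $0<\delta\le1$,
$$
\mathbb P\Big(\Big|\frac1w\sum_i\epsilon_i^\top Q\epsilon_i-\operatorname{tr}Q\Big|>\delta\operatorname{tr}Q\Big)\le2e^{-c\delta^2w}.
$$

(iii) *Transportation inequalities* [Talagrand, 1996; Otto and Villani, 2000]. The inequality $W_2^2(\cdot,\sigma)\le c_\sigma\mathrm{KL}(\cdot\|\sigma)$ holds with $c_\sigma=2$ for the standard Gaussian law. It holds with $c_\sigma=2/(\nu-2)$ for the uniform law on the unit sphere of $\mathbb R^\nu$, $\nu\ge3$. Applying it to conditional laws gives the following form. If $\zeta\sim\sigma$ and $U$ is any random variable, there is $\zeta'\sim\sigma$, independent of $U$, with $\mathbb E\|\zeta-\zeta'\|^2\le c_\sigma I(\zeta;U)$.

(iv) *Gaussian matrices* [Davidson and Szarek, 2001]. A standard Gaussian matrix $W$ with at most $d$ rows and columns satisfies $\mathbb P(\|W\|>2\sqrt d+t)\le e^{-t^2/2}$.

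**Lemma C.2.** Let $q\ge2$ and $p=q/(q-1)$. Suppose $\|G\|\le1$ and $B=\mathcal E_{h'}(B)\succeq0$. Then $U=\mathcal T_{h\wedge h'}(G)$ satisfies
$$
\|\mathcal E_h(UBU^\top)\|_p\le C_1q^2\|B\|_p .
$$

*Proof.* If $h'\le h$, then $B^{1/2}$ is block diagonal at the level of the truncation, so $UB^{1/2}=\mathcal T_{h'}(GB^{1/2})$. Since $\mathcal E_h$ contracts Schatten norms, Fact C.1(i) gives
$$
\|\mathcal E_h(UBU^\top)\|_p\le\|\mathcal T_{h'}(GB^{1/2})\|_{2p}^2\le Cp^2\|B\|_p ,
$$
and $p\le q$.

If $h<h'$, we may assume $\mathcal E_h(UBU^\top)\ne0$. Let $W$ be its $(p-1)$-th power, normalized so that $\|W\|_q=1$. Then $W$ is block diagonal at level $h$, so $W^{1/2}U=\mathcal T_h(W^{1/2}G)$. Hölder's inequality and Fact C.1(i) give
$$
\|\mathcal E_h(UBU^\top)\|_p=\operatorname{tr}(WUBU^\top)\le\|B\|_p\,\|\mathcal T_h(W^{1/2}G)\|_{2q}^2\le Cq^2\|B\|_p .\qquad∎
$$

**Lemma C.3.** Let $k\ge2$, and let each of $\delta_1,\dots,\delta_{\psi k}\in[1,D]$ carry a sign. There are indices $i_1<\dots<i_k$ of the same sign, with $i_{j+1}\ge i_j+2$, such that the sums $\Delta_j=\sum_{i=i_{j-1}}^{i_j}\delta_i$ satisfy
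$$
\prod_{j=2}^k\frac{\Delta_j}{\delta_{i_j}}\le\big(64(\tau+1)\big)^{\tau k}.
$$

*Proof.* Put $y_i=\delta_i^{1/\tau}\in[1,2^\tau]$ and $V=\sum_iy_i\ge\psi k$. Classify the indices by sign, parity, and $\lfloor\log_2y_i\rfloor$. There are at most $4(\tau+1)$ classes.

Take a class with the largest sum of the $y_i$. Suppose it has $n'$ members, all with $y_i\in[2^a,2^{a+1})$. Then
$$
V\le8(\tau+1)2^an',
$$
which implies $n'\ge k$.

Form $\lfloor n'/k\rfloor\ge n'/(2k)$ groups of $k$ consecutive members of this class. The intervals spanned by these groups are disjoint. So some group $i_1<\dots<i_k$ satisfies
$$
\sum_{i=i_1}^{i_k}y_i\le\frac{2kV}{n'}\le16(\tau+1)2^ak .
$$
Subadditivity of $x\mapsto x^{1/\tau}$ and $y_{i_j}\ge2^a$ now give
$$
\sum_{j=2}^k(\Delta_j/\delta_{i_j})^{1/\tau}\le32(\tau+1)k\le64(\tau+1)(k-1).
$$
The arithmetic–geometric mean inequality completes the proof. ∎

**Lemma C.4.** If $\omega$ is a standard Gaussian vector and $e$ is a unit vector determined by $U$, then $\mathbb E(e^\top\omega)^2\le4I(\omega;U)+2$.

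*Proof.* Under the product of the laws of $\omega$ and $U$, the mean of $\exp((e^\top\omega)^2/4)$ is $\sqrt2$. The Donsker–Varadhan inequality gives $\frac14\mathbb E(e^\top\omega)^2\le I(\omega;U)+\ln\sqrt2$. ∎
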